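# Physics-Informed Neural Networks for Zubov's Equation: Sharp Width Bounds and Depth Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many neurons a network needs to solve Zubov's equation with uniform residual and boundary error $\varepsilon$. For an analytic planar system whose domain of attraction is bounded by a hyperbolic limit cycle, one hidden layer needs at least $c\,\varepsilon^{-1/\gamma}$ neurons, whatever its weights and $C^1$ activations. Here $\gamma$ is an explicit ratio of integrals over the cycle. This order is attained by freely chosen activations, and the exponent is attained by tanh. With two hidden tanh layers, $O(\log^2(1/\varepsilon))$ neurons suffice. The lower-bound argument is local. In dimension $n\ge3$, a strictly convex piece of the boundary, at which the solution approaches 1 with power $\gamma$, forces $c\,\varepsilon^{-(n-2)/\gamma}$ neurons. For a cubic system with a quadratic Lyapunov function, the exact order with free activations is $\varepsilon^{-(n-1)/\gamma}$. All results concern representation with unrestricted weights, not training.

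## 1 Introduction

Zubov's equation [2] characterizes the domain of attraction of an equilibrium as a sublevel set of the solution of a first-order PDE. Liu, Meng, Fitzsimmons and Zhou [1] solve it with physics-informed neural networks and then verify the result formally. Their Proposition 4 shows that a small uniform residual and a small boundary error imply a small solution error. It leaves open which networks can make these quantities small.

The question matters because the cost of verification limits the size of the network. The Zubov networks in [1] have two or three hidden layers. A single hidden layer would be simpler to verify, and it can be trained by linear least squares once its inner weights are fixed [3]. We determine the price of this simplification. For an analytic planar system whose domain of attraction is bounded by a hyperbolic cycle, the number of tanh neurons needed for accuracy $\varepsilon$ is
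$$\varepsilon^{-1/\gamma+o(1)}\ \text{ with one hidden layer},\qquad O(\log^2(1/\varepsilon))\ \text{ with two}.$$
No $C^1$ activation improves the first exponent. The theorem covers the Van der Pol benchmark of [1], where $1/\gamma$ grows linearly with the stiffness. The lower bound also covers the two-machine benchmark.

Related work on neural Lyapunov functions provides a posteriori error bounds [4], universal approximation [5], and upper bounds on network size for power systems [6]. Zhao, Zhao and Gan [7] prove exponential degree lower bounds for polynomial Lyapunov functions over classes of vector fields. We instead fix one system and let the accuracy vary.

The closest results come from approximation theory. Oskolkov [8] and Konovalov, Leviatan and Maiorov [9] showed that, for radial functions in $L^2$, sums of $N$ ridge functions are essentially no better than polynomials of degree $O(N^{1/(n-1)})$. Chui, Lin and Zhou [10] deduced a depth separation for radial classes, and separations for radial targets in high dimension appear in [11,12]. Solutions of Zubov's equation are generally not radial. Even when they are, the $L^2$ rate for a boundary singularity of order $\gamma$ has $\gamma+\frac12$ in place of $\gamma$. We recover the missing half power from the fact that the residual controls the derivative of the error along the flow. To our knowledge, the sharp width for Zubov's equation was not previously known in any depth.

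Several ingredients are borrowed. Differential operators that annihilate ridge functions are classical [13], and our test functions are localized relatives of the "ghosts" of tomography [14]. The shallow construction follows the idea of ridgelet expansions [15]. The two-layer construction uses Gaussian sums as in [16]; see [17] for related rational approximations along curves of singularities.

**Notation:** $D$ denotes the gradient or Jacobian, $t_\pm=\max(\pm t,0)$, and $\sigma$ is the uniform probability measure on the unit sphere. Positive constants $c,C$ may depend on the system, the PDE and its domain, but never on the network or on $\varepsilon$. The symbol $\asymp$ denotes two-sided bounds with such constants, and $O(\lambda^{-\infty})$ means $O(\lambda^{-j})$ for every $j$. For $\gamma>0$, $C^\gamma$ means $C^{j,\gamma-j}$ with $j=\lceil\gamma\rceil-1$. We fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and is supported in $(-2,2)$.

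## 2 Problem Formulation

Let $\dot x=f(x)$ be a smooth system on $\mathbb R^n$, $n\ge2$, with flow $\phi$. Suppose that the origin is exponentially stable, with domain of attraction $\mathcal D$. Write $Xu=Du\cdot f$ for the derivative along solutions. Given a smooth positive definite function $\omega$, put
$$V(x)=\int_0^\infty\omega(\phi(t,x))\,dt,\qquad x\in\mathcal D.$$
We treat both transformations of [1, Remark 3]. For a gain $\alpha>0$, they are:

- $W=1-e^{-\alpha V}$, with $G(s)=\alpha(1-s)$ and $a=\alpha$;
- $W=\tanh(\alpha V)$, with $G(s)=\alpha(1-s^2)$ and $a=2\alpha$.

Set $W=1$ outside $\mathcal D$. Along every solution, $W$ satisfies Zubov's equation
$$XW+\omega G(W)=0.\tag{1}$$
We write $U=1-W$. On $\mathcal D$, $U$ equals $E$ or $2E/(1+E)$, respectively, where $E=e^{-aV}$.

Fix a bounded open set $\Omega$ and a ball $B_\delta$ about the origin with $\bar B_\delta\subset\Omega\cap\mathcal D$. Let $\Omega'=\Omega\setminus\bar B_\delta$.

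**Definition 1.** A function $v\in C^1(\mathbb R^n)$ is an *$\varepsilon$-solution* if
$$|Xv+\omega G(v)|\le\varepsilon\ \text{ on }\Omega',\qquad |v-W|\le\varepsilon\ \text{ on }\partial\Omega'.$$
For the tanh transformation we also require $v\ge0$ on $\Omega'$.

These are the error quantities and the range condition of [1, Proposition 4(1)]. Some condition near the origin is unavoidable, since $v\equiv1$ has zero residual.

Let $N_{\rm ridge}(\varepsilon)$ be the least $N$ for which there is an $\varepsilon$-solution of the form
$$v(x)=\sum_{j=1}^Ng_j(w_j\cdot x),\qquad w_j\in\mathbb R^n,\quad g_j\in C^1(\mathbb R).\tag{2}$$
For $i=1,2$, let $N_i(\varepsilon)$ be the least total number of hidden neurons in an $\varepsilon$-solution with $i$ hidden tanh layers and an affine output. Weights are unrestricted, and $N_{\rm ridge}\le N_1$.

Put $\|u\|_X=\sup_{\bar\Omega}(|u|+|Xu|)$.

**Lemma 1.** *Let $\varepsilon>0$ be small. If $v$ is an $\varepsilon$-solution, then $u=v-W$ satisfies $|u|+|Xu|\le C\varepsilon$ on $\Omega'$. Conversely, if $v\in C^1$ and $\|v-W\|_X\le c\varepsilon$, then $v$ is an $\varepsilon$-solution.*

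**Proof.** We have $\inf_{\Omega'}W>0$, since a converging solution must cross the shell $\delta/2\le|x|\le\delta$. Subtracting (1) gives $|Xu-\kappa u|\le\varepsilon$, where $\kappa=\alpha\omega$ or $\kappa=\alpha\omega(v+W)$. In both cases $\kappa\ge\kappa_0>0$ on $\Omega'$.

Suppose that $|u(x)|>\max(1,2/\kappa_0)\varepsilon$. Then $|u|$ grows at rate at least $\varepsilon$ along the solution from $x$, as long as that solution stays in $\Omega'$. The solution cannot reach $\partial\Omega'$, where $|u|\le\varepsilon$. It cannot stay forever either, because $u$ is bounded. Hence $|u|\le C\varepsilon$, and then $|Xu|\le C\varepsilon$. The converse is immediate. ∎

## 3 Boundary Behavior of the Solution

The lower bound uses the following local hypothesis.

**Assumption 1.** There are $\gamma>0$, a point $p\in\partial\mathcal D\cap\Omega$, and a smooth function $\rho$ near $p$ such that:

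1. near $p$, $\mathcal D=\{\rho>0\}$ and $U\asymp\rho_+^\gamma$;
2. $D\rho(p)\ne0$, and $D^2\rho(p)$ is negative definite on the hyperplane $D\rho(p)^\perp$.

We verify it for two common types of boundary.

### 3.1 Limit cycles

**Assumption 2.** The dimension is $n=2$, the functions $f$ and $\omega$ are real analytic, $\mathcal D$ is the interior of a hyperbolic periodic orbit $\mathcal C$, and $\bar{\mathcal D}\subset\Omega$.

In this case, integrate over one period and define
$$T=\oint_{\mathcal C}\omega\,dt,\qquad\Lambda=\oint_{\mathcal C}\operatorname{div}f\,dt>0,\qquad\gamma=\frac{aT}{\Lambda}.\tag{3}$$

**Proposition 1.** *Let Assumption 2 hold. Then $U$ is analytic on $\mathcal D$. Near $\mathcal C$ there are analytic coordinates $(\vartheta,\rho)\in(\mathbb R/2\pi\mathbb Z)\times(-3,3)$ in which $\mathcal D=\{\rho>0\}$ and $X=(\omega/T)(2\pi\partial_\vartheta+\Lambda\rho\partial_\rho)$. For $|\rho|\le1$,*
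$$U=\sum_{l\ge1}\sum_{k\in\mathbb Z}c_{lk}\,e^{ik\vartheta}\rho_+^{\,l\gamma-2\pi ik/\Lambda},\qquad|c_{lk}|\le Ce^{-c(l+|k|)}.\tag{4}$$
*Moreover, $U\in C^\gamma(\mathbb R^2)$, and Assumption 1 holds with this $\gamma$ at some $p\in\mathcal C$.*

### 3.2 Saddles

**Proposition 2.** *Let $z$ be a hyperbolic equilibrium with a one-dimensional unstable manifold and unstable eigenvalue $\Lambda$. Suppose that one unstable branch lies in $\mathcal D$ and the other is disjoint from $\bar{\mathcal D}$. Then, near $z$, the local stable manifold has a smooth defining function $\rho$ with $\mathcal D=\{\rho>0\}$ and $U\asymp\rho_+^\gamma$, where $\gamma=a\,\omega(z)/\Lambda$.*

Both propositions are proved in Appendix A.

## 4 Width of Physics-Informed Neural Lyapunov Functions

### 4.1 Lower bounds

**Theorem 1.** *Let Assumption 1 hold, and let $\varepsilon>0$ be small.*

1. *If $n=2$ and $f(p)\ne0$, then $N_{\rm ridge}(\varepsilon)\ge c\,\varepsilon^{-1/\gamma}$.*
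2. *If $f=\rho g$ near $p$, for a smooth vector field $g$ with $g(p)\cdot D\rho(p)\ne0$, then $N_{\rm ridge}(\varepsilon)\ge c\,\varepsilon^{-(n-1)/\gamma}$.*
3. *If $n\ge3$, then $N_{\rm ridge}(\varepsilon)\ge c\,\varepsilon^{-(n-2)/\gamma}$.*

The proof is in Appendix B. In the plane, we build a test function that is exactly orthogonal to the network and is concentrated in a strip of width $1/\lambda\asymp1/N$ along a tangent to $\partial\mathcal D$. Its pairing with $U$ is at least $c\lambda^{-\gamma-3/2}$. Curvature makes the flow cross the strip everywhere except near the point of tangency. Integration by parts along the flow then bounds its pairing with the error by $C\varepsilon\lambda^{-3/2}$.

### 4.2 Matching constructions and the second hidden layer

**Proposition 3.** *If $U\in C^\gamma(\mathbb R^n)$ has compact support, then for small $\varepsilon$ some polynomial of degree $O(\varepsilon^{-1/\gamma})$ is an $\varepsilon$-solution. Consequently, $N_{\rm ridge}(\varepsilon)\le C\varepsilon^{-(n-1)/\gamma}$.*

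**Theorem 2.** *Let Assumption 2 hold, with $\gamma$ given by (3). For every $\eta>0$ and all small $\varepsilon>0$:*

1. $N_{\rm ridge}(\varepsilon)\asymp\varepsilon^{-1/\gamma}$;
2. $c\,\varepsilon^{-1/\gamma}\le N_1(\varepsilon)\le C_\eta\,\varepsilon^{-1/\gamma-\eta}$;
3. $N_2(\varepsilon)\le C\log^2(1/\varepsilon)$.

*The upper bounds are attained by networks with $\|v-W\|_X\le\varepsilon$.*

Item 1 and the lower bound in item 2 follow from Theorem 1 and Propositions 1 and 3. The remaining proofs are in Appendices C and D.

**Remark 1.** A planar polynomial of degree $d$ has the form (2) with $N=d+1$. Under Assumption 2, the least degree of a polynomial $\varepsilon$-solution is therefore also of order $\varepsilon^{-1/\gamma}$. Thus $N$ arbitrary ridge functions achieve the same order of residual as polynomials of degree $N$, while two hidden layers achieve $e^{-c\sqrt N}$.

**Remark 2.** Raising the gain increases $\gamma$ but does not remove the obstruction. Near $\mathcal C$ and inside $\mathcal D$, we have $-XW\asymp\operatorname{dist}(x,\mathcal C)^\gamma$. Lemma 1 therefore guarantees $Xv<0$ beyond a distance of order $\Delta=\varepsilon^{1/\gamma}$ from $\mathcal C$. In terms of $\Delta$, the counts are $N_{\rm ridge}\asymp\Delta^{-1}$ and $N_2=O(\log^2(1/\Delta))$ for every fixed $\alpha$.

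## 5 Examples

Throughout this section, $\omega(x)=|x|^2$.

**Example 1 (Van der Pol equation).** Consider
$$\dot x_1=-x_2,\qquad\dot x_2=x_1-\mu(1-x_1^2)x_2,\qquad\mu>0,$$
as in [1, Example 6], with $\bar{\mathcal D}\subset\Omega$. Classically, $\mathcal D$ is the interior of the unique limit cycle, which is hyperbolic. Hence Theorem 2 applies.

Integrating $\frac d{dt}(x_1x_2)$ over the cycle shows that $x_1^2$ and $x_2^2$ have the same time average $\bar m$. Since $\operatorname{div}f=\mu(x_1^2-1)$,
$$\gamma=\frac{2a\bar m}{\mu(\bar m-1)}.$$
In the relaxation limit $\mu\to\infty$, time is spent on $1\le|x_1|\le2$ with density proportional to $|x_1|-1/|x_1|$ [21]. Thus $\bar m\to9/(6-4\ln2)$, and
$$\frac1\gamma\sim\frac{3+4\ln2}{18a}\,\mu.$$
With one hidden layer, stiffness enters the exponent. With two, it enters our bound only through the constant.

**Example 2 (Two-machine power system).** The system
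$$\dot x_1=x_2,\qquad\dot x_2=-\tfrac12x_2-\sin(x_1+\tfrac\pi3)+\sin\tfrac\pi3$$
of [1, Example 7] has a saddle $z=(\pi/3,0)$ with eigenvalues $\frac12$ and $-1$. Let $z\in\Omega$.

The mechanical energy $\mathcal E$ is nonincreasing, and both unstable branches lie in $\{\mathcal E<\mathcal E(z)\}$. The left branch lies in the potential well of the origin and converges to it by LaSalle's principle. The right branch lies in the open, forward invariant set $\{\mathcal E<\mathcal E(z),\ x_1>\pi/3\}$, which misses $\mathcal D$. Hence Proposition 2 applies.

With $y=x_1-\pi/3$, the stable manifold is $x_2=-y-\frac{\sqrt3}{10}y^2+O(y^3)$, and $\mathcal D$ lies below it. So Assumption 1 holds at its points $p\ne z$ near $z$, with $\gamma=2\pi^2a/9$. Theorem 1(1) gives
$$N_{\rm ridge}(\varepsilon)\ge c\,\varepsilon^{-9/(2\pi^2a)}.$$

**Example 3 (A cubic system in $n$ dimensions).** Let $\dot x=-(1-|x|^2)x$, the $n$-dimensional form of [1, Example 4], and let $\Omega$ contain the closed unit ball. For the exponential transformation, $U=(1-|x|^2)_+^{\alpha/2}$. Theorem 1(2) and Proposition 3 give
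$$N_{\rm ridge}(\varepsilon)\asymp\varepsilon^{-2(n-1)/\alpha}.$$

Here $U$ is a multiple of $\rho_+^{\alpha/2}$, where $\rho$ is a multiple of $1-|x|^2$ with $|\rho|\le1$ on $\bar\Omega$, and $X\rho=2|x|^2\rho$. Steps 1 and 3 of Appendix D, with polynomials of fixed degree, give $N_2(\varepsilon)=O(\log^2(1/\varepsilon))$.

On the other hand, $|x|^2$ is a sum of $n$ ridge functions and is a strict Lyapunov function on all of $\mathcal D$. In this example the curse of dimensionality comes entirely from solving the equation instead of the Lyapunov inequality.

## 6 Conclusions

At a hyperbolic limit cycle of an analytic planar system, the shallow version of the method in [1] has an exact algebraic rate, and a second hidden layer makes the rate at least root-exponential.

Three limitations remain. For general boundaries in dimension $n\ge3$, we have not closed the gap between the exponents $(n-2)/\gamma$ and $(n-1)/\gamma$. We use the uniform residual, which is the quantity in the error estimate of [1], and not the sampled mean-square loss. Finally, our constructions use large weights, and we do not show that training finds them.

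## A Proofs of Propositions 1 and 2

**Proof of Proposition 1.** The integral defining $V$ converges uniformly on a complex neighborhood of the origin. The identity $V(x)=\int_0^t\omega(\phi(s,x))\,ds+V(\phi(t,x))$ then shows that $V$ is analytic on $\mathcal D$.

Let $\Phi_t$ be the flow of $f/\omega$ near $\mathcal C$. The cycle has period $T$ and multipliers $1$ and $e^\Lambda$. No power $e^{j\Lambda}$ with $j\ge2$ is a multiplier. By Poincaré's theorem [18], there is therefore an analytic curve $\Upsilon$, transversal to $\mathcal C$ at $\Upsilon(0)$, with $\Phi_T(\Upsilon(\rho))=\Upsilon(e^\Lambda\rho)$. The map
$$x(\vartheta,\rho)=\Phi_{T\vartheta/2\pi}\big(\Upsilon(e^{-\Lambda\vartheta/2\pi}\rho)\big)$$
is $2\pi$-periodic in $\vartheta$. It gives coordinates near $\mathcal C$ in which $X$ has the stated form. Choose the sign of $\rho$ so that $\rho>0$ in $\mathcal D$.

Since $XE=a\omega E$, the function $E\rho^{-\gamma}$ is constant along solutions. Hence
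$$E=\rho^\gamma A\big(\vartheta-(2\pi/\Lambda)\log\rho\big)$$
for a positive, periodic, analytic function $A$. After rescaling $\rho$, we may assume that the coordinates cover $|\rho|<3$ and that $|A|\le\frac12$ in a complex strip. The Fourier coefficients of $A^l$ are then at most $2^{-l}e^{-c|k|}$. Expanding $U$ in powers of $E$ gives (4).

It follows that $U\asymp\rho_+^\gamma$ and
$$|\partial_\vartheta^i\partial_\rho^jU|\le C_{ij}\,\rho^{\gamma-j},\qquad0<\rho\le1,\tag{5}$$
so $U\in C^\gamma$. Assumption 1(2) holds at a point of $\mathcal C$ farthest from the origin. ∎

**Proof of Proposition 2.** Choose smooth coordinates $(\rho,y)$ that straighten the stable and unstable manifolds, with $\rho>0$ on the branch in $\mathcal D$. In a small box and an adapted norm,
$$\dot\rho=(\Lambda+O(|\rho|+|y|))\rho,\qquad\tfrac d{dt}|y|\le-c|y|.$$
A solution starting at $(\rho,y)$ with $\rho\ne0$ leaves the box at some time $t_*$, and $\int_0^{t_*}(|\rho(t)|+|y(t)|)\,dt\le C$. Therefore
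$$t_*=-\Lambda^{-1}\log|\rho|+O(1),\qquad\int_0^{t_*}\omega\,dt=\omega(z)t_*+O(1).$$
For initial points close to $z$, the exit point is close to an unstable branch. It lies in a fixed compact subset of $\mathcal D$ if $\rho>0$, and outside $\mathcal D$ if $\rho<0$. Thus $V=-(\omega(z)/\Lambda)\log\rho+O(1)$ for $\rho>0$, which proves the claim. ∎

## B Proof of Theorem 1

We first construct a kernel of small support that annihilates the network but preserves most directions at high frequency.

**Lemma 2.** *For $r>0$ there is $K=K(n,r)$ with the following property. For all $w_1,\dots,w_N\in\mathbb R^n$ and every integer $m\ge1$, there are a homogeneous polynomial $P$ of degree $2m$ and a real distribution $\nu$ supported in $\{|x|\le r\}$ such that:*

- *(a) $0\le P\le1$ on the unit sphere, and $\int(1-P)\,d\sigma\le CN/m^{n-1}$;*
- *(b) $|\hat\nu|\le1$, and $|\hat\nu(\xi)-P(\xi/|\xi|)|\le2^{-m}$ for $|\xi|\ge Km$;*
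- *(c) $\int(1-v)(\nu*\zeta)\,dx=0$ for all $\zeta\in C_c^\infty$ and all $v$ of the form (2) with these directions.*

**Proof.** The homogeneous polynomials of degree $m$ form a space of dimension $d_m\asymp m^{n-1}$. Choose an $L^2(\sigma)$-orthonormal basis $p_1,\dots,p_{d_m}$ whose first $d'\ge d_m-N$ members vanish at every $w_j$. By rotation invariance, $\sum_{i\le d_m}p_i^2=d_m$ on the sphere. Hence $P=d_m^{-1}\sum_{i\le d'}p_i^2$ satisfies (a), and $P(w_j)=0$.

Let $\beta$ be a smooth radial probability density supported in the unit ball, with $\hat\beta\ge0$. By Newton's theorem on radial potentials, $(1-\hat\beta)/|\xi|^2$ is the Fourier transform of a function supported in the unit ball. Put
$$t(\xi)=\hat\beta\Big(\frac{r\xi}{2m}\Big),\qquad H=\sum_{j=0}^m\binom{2m}jt^j(1-t)^{2m-j}.$$
Then $0\le H\le1$. For large $K$ and $|\xi|\ge Km$, we have $t\le\frac18$, so $1-H\le4^mt^m\le2^{-m}$.

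Each term of $H$ is a product of $2m$ factors, at least $m$ of which equal $1-t$. Consequently, $H/|\xi|^{2m}=\hat\nu_0$ for a distribution $\nu_0$ supported in $\{|x|\le r\}$. Set $\nu=P(-i\partial)\nu_0$. Then $\hat\nu=P(\xi/|\xi|)H$, which gives (b). The operator $P(-i\partial)$ annihilates constants and each $g_j(w_j\cdot x)$ in the sense of distributions, which gives (c). ∎

Now let $v$ be an $\varepsilon$-solution of the form (2), and put $u=v-W=U-(1-v)$.

**Step 1: Geometry.** Replacing $\rho$ by $\rho-C\rho^2$, we may assume that $D^2\rho(p)$ is negative definite. Write $B^j$ for the open ball of radius $jr$ about $p$. Choose $r$ so small that $\bar B^6\subset\Omega'$ and that both Assumption 1(1) and $D^2\rho\le-cI$ hold on $B^6$.

Let $\Theta$ be a small spherical cap about the outer normal $\theta_p$ at $p$. Each $\theta\in\Theta$ is the outer normal at a point $q_\theta\in\partial\mathcal D\cap B^{1/2}$ that depends smoothly on $\theta$. Put
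$$h(\theta)=\theta\cdot q_\theta,\qquad s_\theta(x)=h(\theta)-\theta\cdot x.$$
By Taylor's formula, on $B^6$,
$$c|x-q_\theta|^2\le|D\rho(q_\theta)|\,s_\theta(x)-\rho(x)\le C|x-q_\theta|^2.\tag{6}$$

Let $R_\theta(s)$ be the integral of $U$ over the slice $B^1\cap\{s_\theta=s\}$, and let $b=\gamma+(n-1)/2$. By (6) and Assumption 1, uniformly in $\theta$,
$$0\le R_\theta(s)\le C_1s_+^b\quad(s\in\mathbb R),\qquad R_\theta(s)\ge c_1s^b\quad(0<s<s_0).\tag{7}$$

**Step 2: A profile with no low frequencies.** Consider the real Schwartz functions $k$ with $\hat k\in C_c^\infty(\mathbb R\setminus\{0\})$. Their restrictions are dense in $L^1((0,\infty),t^b\,dt)$. Indeed, a continuous functional annihilating them is a tempered function supported in $[0,\infty)$ whose Fourier transform is supported at $0$. Such a function is a polynomial, and hence zero.

Approximating a nonzero nonnegative function, we can therefore fix $k$ with
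$$c_1\int_0^\infty k_+\,t^b\,dt>C_1\int_0^\infty k_-\,t^b\,dt.$$
By (7), for all large $\lambda$ and all $\theta\in\Theta$,
$$\int R_\theta(s)k(\lambda s)\,ds\ge c\lambda^{-b-1}.\tag{8}$$

**Step 3: Test functions.** Let $\tau_0=\operatorname{dist}(0,\operatorname{supp}\hat k)$. Apply Lemma 2 with $m=\lfloor c_*\lambda\rfloor$, where $c_*=\min(1,\tau_0/(2K))$. Fix $\chi\in C_c^\infty(B^3)$ equal to 1 on $B^2$, and define
$$\varphi_\theta=\nu*\big(\chi\,k(\lambda s_\theta)\big).$$
This function is supported in $B^4$. By Lemma 2(c),
$$\int u\varphi_\theta=\int U\varphi_\theta.\tag{9}$$
On $B^1$ the cutoff has no effect, so Lemma 2(b) gives
$$\varphi_\theta=P(\theta)k(\lambda s_\theta)+O(\lambda^{-\infty})\quad\text{on }B^1.\tag{10}$$

For a global description, write $\tilde P(\xi)=P(\xi/|\xi|)$ and expand $\chi$ and $k$ in Fourier integrals. Frequencies $\zeta$ of $\chi$ with $|\zeta|>\sqrt\lambda$ contribute $O(\lambda^{-\infty})$. Lemma 2(b) applies to the others. Hence
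$$\varphi_\theta(x)=(\partial_tF)(x,\lambda s_\theta(x))+O(\lambda^{-\infty}),\tag{11}$$
where
$$F(x,t)=(2\pi)^{-n-1}\int_{|\zeta|\le\sqrt\lambda}\int\frac{\hat k(\tau)}{i\tau}\,\hat\chi(\zeta)\,\tilde P\Big(\theta-\frac\zeta{\lambda\tau}\Big)e^{i\tau t+i\zeta\cdot x}\,d\tau\,d\zeta.$$

Bernstein's inequality, applied along the rotation fields $\xi_i\partial_j-\xi_j\partial_i$, shows that the derivatives of $\tilde P$ of order $j$ are $O(m^j)$ near the unit sphere. Since $m\le\lambda$, the $j$th $\tau$-derivative of the factor $\tilde P(\cdots)$ is $O((1+|\zeta|)^j)$. Integration by parts in $\tau$ gives
$$|F|+|\partial_tF|+|D_xF|\le C_j(1+|t|)^{-j}\quad\text{for every }j,\tag{12}$$
uniformly in $x$, $\theta$, $\lambda$ and the network.

On $\mathcal D\cap(B^4\setminus B^1)$, (6) gives $s_\theta\ge c$, so $\varphi_\theta=O(\lambda^{-\infty})$ there. Combining this with (8)–(10), we obtain
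$$\int u\varphi_\theta\ge cP(\theta)\lambda^{-\gamma-(n+1)/2}-O(\lambda^{-\infty}).\tag{13}$$
If $\lambda\ge C_*N^{1/(n-1)}$ with $C_*$ large, Lemma 2(a) shows that $P$ has average at least $\frac12$ on a fixed smaller cap $\Theta'\Subset\Theta$.

It remains to bound the left side of (13) from above. Fix $\chi_1\in C_c^\infty(B^5)$ equal to 1 on $B^4$. Since $u$ is Lipschitz along solutions, the function $Xu$ in Lemma 1 is also its distributional derivative along $f$.

**Step 4: Proof of item 1.** The boundary near $p$ is a trajectory of nonzero curvature. Its acceleration $Df\,f$ therefore has a nonzero normal component, so $\theta_p\cdot Df(p)\theta_p^\perp\ne0$. We may assume that $r$ and $\Theta$ were chosen so that $|\theta\cdot Df(x)\theta^\perp|\ge c$ for $x\in B^6$ and $\theta\in\Theta$.

Take $\lambda=C_*N$ and $\theta\in\Theta'$ with $P(\theta)\ge\frac12$. Put $s=s_\theta$ and $y=\theta\cdot f$. The map $x\mapsto(y,s)$ is injective on $B^6$, and its Jacobian is bounded away from zero. Since $Xs=-y$,
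$$(\partial_tF)(x,\lambda s)=\frac{f\cdot(D_xF)(x,\lambda s)-X[F(x,\lambda s)]}{\lambda y}.\tag{14}$$

Split $\int u\chi_1\,\partial_tF$ using $\chi_0(\sqrt\lambda\,y)$. By Lemma 1 and (12), the part with $|y|\le2\lambda^{-1/2}$ is $O(\varepsilon\lambda^{-3/2})$. In the other part, insert (14) and integrate by parts. The derivative of $(1-\chi_0(\sqrt\lambda\,y))/y$ is $O(y^{-2})$, so this part is at most
$$\frac{C\varepsilon}\lambda\int_{|y|\ge\lambda^{-1/2}}\int\frac{ds\,dy}{y^2(1+\lambda|s|)^2}\le C\varepsilon\lambda^{-3/2}.$$
By (11) and (13), $\varepsilon\ge c\lambda^{-\gamma}$. This proves item 1.

**Step 5: Averaging over directions.** Choose $0\le\psi\in C_c^\infty(\Theta)$ equal to 1 on $\Theta'$, and put
$$Z=\int\psi(\theta)k(\lambda s_\theta)\,d\sigma(\theta),\qquad\varphi=\nu*(\chi Z).$$
For $\lambda\ge C_*N^{1/(n-1)}$, (13) gives
$$\int u\varphi\ge c\lambda^{-\gamma-(n+1)/2}.\tag{15}$$
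In polar coordinates,
$$\hat Z(\xi)=\lambda^{-n}A(\xi/\lambda)e^{-i\tilde h(\xi)}.$$
Here $A\in C_c^\infty(\mathbb R^n\setminus\{0\})$ is fixed and supported in the double cone over $\Theta$, and $\tilde h(t\theta)=th(\theta)$ for real $t\neq0$. It follows that $\widehat{\chi Z}=O(\lambda^{-n})$, and that $\widehat{\chi Z}$ is $O(\lambda^{-\infty})$ in $L^1\cap L^2$ outside the $\sqrt\lambda$-neighborhood of $\operatorname{supp}\hat Z$. Plancherel's theorem and Lemma 2(a,b) give
$$\|\varphi\|_2\le C\lambda^{-n/2},\qquad\|\varphi-\chi Z\|_2^2\le CN\lambda^{1-2n}.\tag{16}$$

**Step 6: Proof of item 2.** We may assume that $|g(x)\cdot\theta|\ge c$ for $x\in B^6$ and $\theta\in\Theta$. Choose $A_1\in C_c^\infty$ equal to 1 near $\operatorname{supp}A$, with $|g(x)\cdot\xi|\ge c$ on its support. Put
$$\Psi(x)=(2\pi)^{-n}\int\frac{A_1(\xi/\lambda)}{i\,g(x)\cdot\xi/\lambda}\,\hat\varphi(\xi)e^{i\xi\cdot x}\,d\xi.$$
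Then, on $B^5$,
$$\varphi=\lambda^{-1}(g\cdot D\Psi-\Psi_0)+O(\lambda^{-\infty}),$$
where $\Psi_0$ is the same integral with $g\cdot D_x$ applied to the quotient. The quotient has uniformly bounded $x$-derivatives of every order. Cutting it off in $x$, expanding it in a Fourier integral in $x$, and applying Plancherel's theorem shows that $\Psi$ and $\Psi_0$ have norm $O(\lambda^{-n/2})$ in $L^2(B^5)$.

By Lemma 1, $|g\cdot Du|\le C\varepsilon/|\rho|$ where $\rho\ne0$. Split $\int u\chi_1\varphi$ using $\chi_0(\lambda\rho)$, and integrate by parts away from the boundary. The Cauchy–Schwarz inequality gives
$$\Big|\int u\varphi\Big|\le C\varepsilon\lambda^{-n/2}\Big[\lambda^{-1/2}+\lambda^{-1}\Big(\int_{B^5\cap\{|\rho|\ge1/\lambda\}}\rho^{-2}\,dx\Big)^{1/2}\Big]\le C\varepsilon\lambda^{-(n+1)/2}.$$
Take $\lambda=C_*N^{1/(n-1)}$ and compare with (15).

**Step 7: Proof of item 3.** We use the Seeger–Sogge–Stein kernel estimate [19, Ch. IX, §4]. It states that if $A\in C_c^\infty(\mathbb R^n\setminus\{0\})$ and $\tilde h$ is real, smooth and positively homogeneous of degree one near $\operatorname{supp}A$, then the inverse Fourier transform of $A(\xi/\lambda)e^{-i\tilde h(\xi)}$ has $L^1$ norm $O(\lambda^{(n-1)/2})$. Thus $\|Z\|_1\le C\lambda^{-(n+1)/2}$.

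Take $\lambda=C_*N^{1/(n-2)}$. Since $\varphi-\chi Z$ is supported in $B^4$, (16) gives $\|\varphi\|_1\le C\lambda^{-(n+1)/2}$. Now (15) and $|u|\le C\varepsilon$ imply $\varepsilon\ge c\lambda^{-\gamma}$. ∎

## C Proofs of Proposition 3 and Theorem 2(2)

We use three standard facts; for (F1) and (F2), see [13].

- **(F1)** There are $\binom{d+n-1}{n-1}$ directions such that every polynomial of degree at most $d$ is a sum of ridge polynomials of degree at most $d$ in those directions.
- **(F2)** Any finite family of such polynomials can be approximated arbitrarily well in $C^1(\bar\Omega)$ by linear combinations of one common set of $(d+1)\binom{d+n-1}{n-1}$ tanh neurons. To see this, use (F1) and finite differences of $\tanh(b_0+jt\,w\cdot x)$, $0\le j\le d$, as $t\to0$, where no derivative of tanh vanishes at $b_0$.
- **(F3)** If $\lambda\ge1$ and $\hat g$ is supported in $\{|\xi|\le\lambda\}$, then $g$ is within $Ce^{-\lambda}\|\hat g\|_\infty$ in $C^1(\bar\Omega)$ of a polynomial of degree $O(\lambda)$. To see this, replace $e^{i\xi\cdot x}$ by its Taylor polynomial.

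**Proof of Proposition 3.** Let $\Phi$ be a radial Schwartz function with $\hat\Phi=1$ for $|\xi|\le1$ and $\hat\Phi=0$ for $|\xi|\ge2$. Put $\Phi_\lambda=\lambda^n\Phi(\lambda\,\cdot)$ and $U_\lambda=\Phi_\lambda*U$. By (1), $Y=XU=\omega G(1-U)$ is compactly supported and belongs to $C^\gamma$. All moments of $\Phi$ of positive order vanish, so
$$|U_\lambda-U|+|\Phi_\lambda*Y-Y|\le C\lambda^{-\gamma}.$$

Cut off $f$ outside a neighborhood of $\bar\Omega\cup\operatorname{supp}U$. Friedrichs' commutator identity reads
$$XU_\lambda(x)-(\Phi_\lambda*Y)(x)=\int\operatorname{div}_y\big[(f(x)-f(x-y))\Phi_\lambda(y)\big]\,U(x-y)\,dy.$$
Replacing $U(x-y)$ by its Taylor polynomial $T_x(y)$ of degree $\lceil\gamma\rceil-1$ changes the integral by $O(\lambda^{-\gamma})$. What remains is
$$-\int\Phi_\lambda(y)\,(f(x)-f(x-y))\cdot DT_x(y)\,dy.$$
This is $O(\lambda^{-\infty})$, because the factor multiplying $\Phi_\lambda$ is smooth and vanishes at $y=0$. Therefore
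$$\|U_\lambda-U\|_X\le C\lambda^{-\gamma}.\tag{17}$$
Take $\lambda\asymp\varepsilon^{-1/\gamma}$, and apply (F3), (F1) and Lemma 1. ∎

**Proof of the upper bound in Theorem 2(2).** Fix $0<\eta<\frac14$, and let $\lambda$ be a large power of 4. We approximate $U_\lambda$ to within $O(\lambda^{-\infty})$ in $C^1(\bar\Omega)$, using $O(\lambda^{1+2\eta}\log\lambda)$ neurons. By (17), and since $\eta$ is arbitrary, this suffices.

By (F2) and (F3), $U_{\sqrt\lambda}$ needs $O(\lambda)$ neurons. It remains to treat $U_\mu-U_{\mu/2}$ for each dyadic $\mu\in(\sqrt\lambda,\lambda]$.

*Discretization.* Regard $\hat\Phi$ as an even function of one variable, and put $Q(t)=\hat\Phi(t)-\hat\Phi(2t)$. This function is supported in $\frac12\le|t|\le2$. Let $S=\operatorname{sech}^2$, whose Fourier transform $\pi t/\sinh(\pi t/2)$ is positive. Fourier inversion in polar coordinates gives
$$(U_\mu-U_{\mu/2})(x)=\int_{S^1}\int_{\mathbb R}c_\theta(y)\,S(\mu\,\theta\cdot x-y)\,dy\,d\sigma(\theta),$$
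where
$$c_\theta(y)=\frac1{4\pi}\int|t|\,\frac{Q(t/\mu)}{\hat S(t/\mu)}\,\hat U(t\theta)\,e^{ity/\mu}\,dt=\mu^2\int U(x)\,\kappa(y-\mu\,\theta\cdot x)\,dx\tag{18}$$
for a fixed Schwartz function $\kappa$.

The inner integral equals $\frac1{4\pi}\int|t|Q(t/\mu)\hat U(t\theta)e^{it\theta\cdot x}\,dt$. This function and its $x$-gradient are entire in the angle, and are bounded by $e^{C\lambda}$ when the imaginary part of the angle is at most 1. The trapezoidal rule with $M=\lceil C'\lambda\rceil$ equally spaced directions therefore has error $O(e^{-\lambda})$, for large $C'$.

In the strip $|\operatorname{Im}y|\le1$, the function $c_\theta$ is holomorphic and $O(\mu^2)$, while $S$ is holomorphic and decays exponentially. The trapezoidal rule in $y$ with step $\lambda^{-\eta}$ therefore has error $O(\lambda^{-\infty})$ in $C^1$. At the same cost we may discard all nodes at which $c_\theta(y)$ is uniformly $O(\lambda^{-\infty})$.

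*Counting the remaining nodes.* Put $\ell=\lambda^\eta/\mu$. By (5), the derivatives of $(1-\chi_0(\rho/\ell))U$ of order $j$ are $O(\ell^{-j})$. Since $\mu\ell=\lambda^\eta$, this part of $U$ contributes $O(\lambda^{-\infty})$ to (18).

By a smooth partition of unity in $\vartheta$, split the rest into $O(\ell^{-1/2})$ pieces supported in boxes
$$|\rho|\le2\ell,\qquad|\vartheta-\vartheta_i|\le\sqrt\ell.$$
Let $t_i=\partial_\vartheta x(\vartheta_i,0)$. On the $i$th box, $\partial_\vartheta(\theta\cdot x)=\theta\cdot t_i+O(\sqrt\ell)$. Fix a large constant $C_2$, and distinguish two cases.

- Suppose that $|\theta\cdot t_i|\ge C_2\sqrt\ell$. In the variable $(\vartheta-\vartheta_i)/\sqrt\ell$, the phase $t\,\theta\cdot x$ with $|t|\asymp\mu$ has first derivative at least $c\mu\ell$ in absolute value, and its higher derivatives are $O(\mu\ell)$. By (5), the amplitude has bounded derivatives. Repeated integration by parts shows that this piece contributes $O(\lambda^{-\infty})$ to (18).
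- Otherwise, $\theta\cdot x$ varies by $O(\ell)$ on the box. By the second formula in (18), the contribution is $O(\lambda^{-\infty})$ outside an interval of length $O(\lambda^\eta)$. That interval contains $O(\lambda^{2\eta})$ nodes.

For each box, the second case occurs for $O(M\sqrt\ell+1)$ directions. It therefore occurs for $O(\lambda)$ pairs in total, and $O(\lambda^{1+2\eta})$ nodes remain for each $\mu$. Finally, $S=\tanh'$, so each remaining term is a $C^1$ limit of combinations of two tanh neurons. ∎

## D Proof of Theorem 2(3)

Let $L$ be a large integer. We construct a network with $O(L^2)$ neurons and $\|v-W\|_X\le Ce^{-cL}$. In this appendix, $\Gamma$ is the gamma function.

**Step 1: A single power.** Let $\operatorname{Re}z\ge\gamma$ and $|z|\le CL$. We have
$$\rho_+^z=\tfrac12\sum_K\rho^K|\rho|^{-2s},\qquad s=\frac{K-z}2,$$
where $K$ runs over the two consecutive integers for which $1\le\operatorname{Re}s<2$. For $\rho\ne0$,
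$$|\rho|^{-2s}=\frac1{\Gamma(s)}\int_{\mathbb R}e^{st}\exp(-e^t\rho^2)\,dt.$$
Apply the trapezoidal rule with nodes $jh$, $|j|\le J$. With $y=\log\rho^2$ and $\Xi(t)=\exp(st-e^t)$, the result is $|\rho|^{-2s}\Sigma(y)$, where
$$\Sigma(y)=\frac h{\Gamma(s)}\sum_{|j|\le J}\Xi(jh+y).$$

By Poisson summation, the untruncated sum equals
$$\sum_{l\in\mathbb Z}\frac{\Gamma(s-2\pi il/h)}{\Gamma(s)}\,e^{2\pi ily/h}.$$
For $1\le\operatorname{Re}s\le2$, Stirling's formula gives $ce^{-2|\operatorname{Im}s|}\le|\Gamma(s)|\le Ce^{-|\operatorname{Im}s|}$. If $1/h$ is a large multiple of $L$, the untruncated sum is therefore within $O(e^{-2L})$ of 1 in $C^1(\mathbb R)$.

To estimate the truncation, note that $|\Xi(t)|+|\Xi'(t)|\le CLe^{-|t|}$. For $|\rho|\le1$, the prefactor $\rho^K|\rho|^{-2s}$ has modulus at most $e^{-\gamma|y|/2}$. After multiplication by the prefactor, the omitted terms and their $y$-derivatives sum to at most
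$$e^{CL}\sum_{|j|>J}h\,e^{-\min(1,\gamma/2)|jh|}.$$
This is $O(e^{-2L})$ if $Jh$ is a large multiple of $L$. In particular, $J=O(L^2)$.

Since $\rho\partial_\rho=2\partial_y$, we have approximated $\rho_+^z$ on $[-1,1]$, together with its derivative under $\rho\partial_\rho$, to within $O(e^{-L})$ by
$$\sum_{|j|\le J}p_j(\rho)\exp(-e^{jh}\rho^2).$$
The nodes do not depend on $z$. The polynomials $p_j$ have degree $O(1+|z|)$ and coefficients at most $e^{CL}$, and $e^{jh}\le e^{CL}$.

**Step 2: Localization and polynomials.** Truncate (4) to $l,|k|\le L$, apply Step 1 to each power, and take real parts. On $\{|\rho|\le1\}$, this approximates $U$ and $XU$ to within $O(e^{-cL})$ by
$$\sum_{|j|\le J}A_j\exp(-e^{jh}\rho^2)$$
and its derivative along $f$. Each $A_j$ extends holomorphically to a fixed complex neighborhood of $\{|\rho|\le2\}$, where it is bounded by $e^{CL}$.

Let $M=C_3L$ for a large integer $C_3$. By Ehrenpreis's construction [20, §1.4], there are smooth cutoffs $\chi_2,\chi_3$ with $|\partial^\beta\chi_i|\le(CM)^{|\beta|}$ for $|\beta|\le M$, such that:

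- $\chi_2=1$ on $\{|\rho|\le\frac12\}$, and $\chi_2$ is supported in $\{|\rho|<1\}$;
- $\chi_3=1$ on $\{|\rho|\le1\}$, and $\chi_3$ is supported in $\{|\rho|<2\}$.

The function
$$\tilde U=(1-\chi_2)U+\sum_{|j|\le J}\chi_2A_j\exp\big(-e^{jh}(\chi_3\rho)^2\big)$$
satisfies $\|\tilde U-U\|_X\le CMe^{-cL}$.

Let $g$ be one of $(1-\chi_2)U$, $\chi_2A_j$ and $\chi_3\rho$. Its support lies in a fixed compact set. Cauchy's estimates and Leibniz's rule give $|\partial^\beta g|\le e^{CL}(CM)^{|\beta|}$ for $|\beta|\le M$, with $C$ independent of $C_3$. Hence
$$|\hat g(\xi)|\le e^{CL}\min\{1,(CM/|\xi|)^M\}.$$
Discard the frequencies beyond a large multiple of $M$, and apply (F3). This approximates $g$ in $C^1(\bar\Omega)$ to within $O(e^{CL-M})$ by a polynomial of degree $O(M)$.

The function $t\mapsto\exp(-e^{jh}t^2)$ and its first two derivatives are bounded by $e^{CL}$ on all of $\mathbb R$. Substituting the polynomials therefore changes $\tilde U$ by at most $CM^Ce^{CL-M}$ in $C^1(\bar\Omega)$. Fix $C_3$ large. We obtain real polynomials $P_j,Q_j$ of degree $O(L)$ such that
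$$\Big\|W-\sum_{j=1}^{O(L^2)}P_je^{Q_j}\Big\|_X\le Ce^{-cL}.\tag{19}$$

**Step 3: The network.** For polynomials $P$ and $Q$, the following limits hold in $C^1(\bar\Omega)$:
$$Pe^Q=\lim_{t\to0}\frac{e^{Q+tP}-e^Q}t,\qquad e^Q=\lim_{B\to\infty}\frac{e^{2B}}2\Big(1+\tanh\big(\tfrac Q2-B\big)\Big).$$
Up to an arbitrarily small error, the sum in (19) is thus an affine combination of $O(L^2)$ tanh units whose inputs are polynomials of degree $O(L)$. By (F2) with $n=2$, one common first layer of $O(L^2)$ tanh neurons supplies all these inputs to any prescribed $C^1$ accuracy. Take $L\asymp\log(1/\varepsilon)$ and apply Lemma 1. ∎
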